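# Lazy Proximal Decomposition Method for Monotone Inclusions: Logarithmically Many Oracle Calls in Every Block

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proximal decomposition method normally solves one subproblem per block in every iteration. We show that far less access to the blocks suffices. Let $T$ be a maximal monotone operator on $\Re^n$, given by an oracle whose answers grow at most linearly. We construct a procedure that answers any adaptive sequence of $k$ proximal subproblems with bounded data using $O(n\log k)$ oracle calls in total. Single answers need not be accurate, but their sums are certified by the oracle's answers up to a prescribed tolerance. For solvable separable monotone inclusions with linear coupling constraints, this gives a decomposition method with ergodic rate $O(1/k)$ in which every block, of dimension $n_i$, is called only $O(n_i\log k)$ times. The rate matches the lower bound for matrix-vector products in high dimension, and the number of calls matches the lower bound for subgradient oracles. With restarts, the iterates converge to a solution. We count only oracle calls and matrix-vector products. Computations on stored data, including integrals of log-concave densities, are taken to be exact and free.

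**Key Words.** Proximal decomposition method, monotone operator, oracle complexity, cutting plane method, convex programming.

## 1 Introduction

Let $T$ be a maximal monotone operator on $\Re^n$. The proximal point algorithm [20] and the splitting methods derived from it use $T$ through subproblems of one kind: given $z\in\Re^n$ and $c>0$, find $(x,v)$ such that

$$x+cv=z,\qquad v\in T(x).\tag{1}$$

This paper concerns the separable problem

$$\text{(P)}\qquad\text{find }(x,y)\text{ such that}\quad 0\in T_i(x_i)+A_i^Ty\ \ (i=1,\dots,N),\qquad Ax=b,$$

where $T_i$ is maximal monotone on $\Re^{n_i}$, $x=(x_1,\dots,x_N)$ and $A=[A_1,\dots,A_N]$. We put $\bar n=\sum_i n_i$. When $T_i=\partial f_i$ for closed proper convex functions $f_i$, (P) is the optimality system of

$$\text{(CP)}\qquad\min\ f(x)=\sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad Ax=b.$$

General operators $T_i$ cover separable variational inequalities and saddle point problems as well.

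The *predictor corrector proximal multiplier method* (PCPMM) of Chen and Teboulle [6], written for (P), is

$$p^{k+1}=y^k+c(Ax^k-b),\tag{2}$$

$$x_i^{k+1}=(I+cT_i)^{-1}(x_i^k-cA_i^Tp^{k+1}),\tag{3}$$

$$y^{k+1}=y^k+c(Ax^{k+1}-b).\tag{4}$$

An iteration consists of one product with $A$, one with $A^T$, and $N$ independent subproblems. To make the subproblems easier, Kyono and Fukushima [12] introduced Bregman functions that act as barriers. They listed convergence rates and variational inequalities among the topics for further study. Auslender and Teboulle [1] developed a related method for variational inequalities, and ergodic rates of order $1/k$ are now known for methods of this type [16, 21]. In all these methods, each block solves a subproblem in each iteration. We ask how much information about a block is needed for *all of its subproblems together*.

Earlier work gives two kinds of answer. The first keeps the number of iterations at $O(1/\epsilon)$ for accuracy $\epsilon$, but needs polynomially many oracle calls in $1/\epsilon$. Solving each subproblem by a cutting plane method [17, 19] costs about $(n_i/\epsilon)\log(1/\epsilon)$ calls per block, and sliding methods [13, 14] use $O(1/\epsilon^2)$ subgradients. The recent bounds of [8] for Lagrangian subproblems are also polynomial in $1/\epsilon$.

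The second kind is logarithmic in $1/\epsilon$. For convex Lipschitz blocks, Dong, Jiang, Lee, Padmanabhan and Ye [7] use $O(\bar n\log(\bar n/\epsilon))$ subgradients in total. Ghadiri et al. [10] extend this to a weighted total, with weights fixed in advance. These are the results closest to ours. They work centrally on the affine set $\{Ax=b\}$ and give no dimension-free bound on the number of iterations. They bound a sum over the blocks, and they rely on epigraphs, which a general monotone operator does not have.

We show that both advantages are available at once, for every block separately and for general monotone operators. The oracles may be of several kinds, provided that their answers grow at most linearly (Definition 1).

- Any adaptive sequence of $k$ subproblems (1) with bounded data can be answered, in an averaged sense, with $O(n\log k)$ oracle calls (Theorem 1).
- If (P) has a solution, the PCPMM keeps its ergodic rate $O(1/k)$ when (3) is replaced by these answers, and block $i$ makes $O(n_i\log k)$ calls (Theorem 2). This is the order that a cutting plane method needs for a *single* subproblem at accuracy $1/k$.
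- With restarts, the whole sequence converges to a solution, with the same order of calls (Theorem 3).

As with the center of gravity method [19], these are statements about oracle complexity. The algorithms of [7, 10] also run in polynomial time, which we do not claim here.

The construction starts from the observation that an ergodic analysis sees the pairs $(x,v)$ only through the sum of the vectors $(1,x,v,\langle x,v\rangle)$. This lifting underlies Fitzpatrick's function [9], the transportation formula [5] and accuracy certificates [17]. We keep the sum near the cone generated by the lifted oracle answers, in the manner of Blackwell's approachability [2], by means of a barrier. Paying for oracle calls by decreasing a barrier through Grünbaum's inequality is an idea taken from [7]. The new point is that monotonicity lets one cone serve as both the inner and the outer approximation of $T$. A single potential, private to the block, then pays for every call.

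Section 2 introduces the oracles and the barrier. Section 3 states the algorithm, Section 4 analyzes it, and Section 5 concludes.

## 2 Preliminaries

In this section, $T$ is a maximal monotone operator on $\Re^n$. Norms are Euclidean and logarithms are natural. The $\epsilon$-enlargement of $T$ [4] is

$$T^\epsilon(x)=\{v\mid\langle x-u,v-g\rangle\ge-\epsilon\ \text{ for all }(u,g)\in\mathrm{Graph}(T)\},$$

and $\partial_\epsilon f$ denotes the $\epsilon$-subdifferential of $f$.

**Definition 1 (Oracle)** *Let $\omega\ge1$ be such that $\mathrm{Graph}(T)$ contains a pair $(u^0,g^0)$ of norm at most $\omega$. An oracle of size $\omega$ for $T$ receives a query $(\xi,\zeta)\in\Re^n\times\Re^n$ and returns one of the following:*

*(O1) a pair $(u,g)\in\mathrm{Graph}(T)$ with $\langle u-\xi,g-\zeta\rangle\le0$ and $\|(u,g)\|\le\omega(1+\|(\xi,\zeta)\|)$;*

*(O2) a unit vector $g$ with $\langle g,u-\xi\rangle\le0$ for all $u\in\mathrm{dom}\,T$.*

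*Answers (O2) are permitted only if the closure of $\mathrm{dom}\,T$ contains a ball of radius $1/\omega$ whose center has norm at most $\omega$.*

The algorithm will not need to know $\omega$, $(u^0,g^0)$ or the ball. There are three standard examples.

(a) *Resolvent.* Return $u=(I+T)^{-1}(\xi+\zeta)$ and $g=\xi+\zeta-u$. Monotonicity gives $\|(u,g)-(u^0,g^0)\|\le\|\xi+\zeta-u^0-g^0\|$. Hence every $T$ has such an oracle, of size $3\max\{1,\|(u^0,g^0)\|\}$.

(b) *Evaluation and separation.* Suppose that $\mathrm{dom}\,T$ is closed with nonempty interior and that $T$ has a selection $G$ of at most linear growth. Return $(\xi,G(\xi))$ if $\xi\in\mathrm{dom}\,T$, and a separating vector otherwise. This includes subgradients of a Lipschitz convex function on a convex body.

(c) *Lagrangian subproblem.* Suppose that $\mathrm{dom}\,T$ is bounded, and return $(u,\zeta)$ with $\zeta\in T(u)$. For $T=\partial f$, this means minimizing $f-\langle\zeta,\cdot\rangle$.

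Let $d=2n+2$. We write vectors of $\Re^d$ as $s=(s_0,s_1,s_2,s_3)\in\Re\times\Re^n\times\Re^n\times\Re$ and put $e_d=(0,0,0,1)$. Define

$$\ell(x,v)=(1,x,v,\langle x,v\rangle),\qquad\ell^\sharp(x,v)=(\langle x,v\rangle,-v,-x,1).$$

Direct calculation gives

$$\langle\ell^\sharp(u,g),\ell(x,v)\rangle=\langle x-u,v-g\rangle,\qquad\|\ell(x,v)\|=\|\ell^\sharp(x,v)\|\le1+\tfrac12\|(x,v)\|^2.\tag{5}$$

**Definition 2 (Model)** *The generator of an oracle answer is $\ell(u,g)$ in case (O1) and $(0,0,g,\langle\xi,g\rangle)$ in case (O2). A model is the convex cone $C$ generated by $e_d$ and the generators of finitely many answers.*

Let $C^*=\{s\mid\langle s,a\rangle\ge0\text{ for all }a\in C\}$, and let $\Omega(C)$ be the fraction of the volume of the unit ball that lies in $C^*$. For $S\in\Re^d$ we have

$$\langle s,S\rangle\ge-\|s\|\,\mathrm{dist}(S,C)\qquad\text{for all }s\in C^*.\tag{6}$$

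If $S\notin C$, the unit vector pointing from $S$ to its projection onto $C$ belongs to $C^*$ and gives equality.

**Lemma 1** *Let $C$ be a model.*

*(i) $\ell^\sharp(u,g)\in C^*$ for every $(u,g)\in\mathrm{Graph}(T)$.*

*(ii) If $(1,x,v,\beta)\in C$ and $\epsilon=\beta-\langle x,v\rangle$, then $\epsilon\ge0$ and $v\in T^\epsilon(x)$. If moreover $T=\partial f$, then $v\in\partial_\epsilon f(x)$.*

*(iii) If $\rho\ge1$ and all queries used in $C$ satisfy $1+\|(\xi,\zeta)\|\le\rho$, then $\Omega(C)\ge(12\omega^3\rho^3)^{-d}$.*

**Proof** (i) By (5), monotonicity and (O2), the vector $\ell^\sharp(u,g)$ has a nonnegative inner product with every generator and with $e_d$.

(ii) By (i), $\langle x-u,v-g\rangle+\epsilon\ge0$ on $\mathrm{Graph}(T)$. If $\epsilon<0$, maximality would put $(x,v)$ in the graph, and $(u,g)=(x,v)$ would give a contradiction.

Now let $T=\partial f$ and $x'\in\mathrm{dom}\,f$. An answer (O1) gives $f(x')\ge f(u)+\langle g,x'\rangle-\langle u,g\rangle$. An answer (O2) gives $0\ge\langle g,x'\rangle-\langle\xi,g\rangle$, because $\mathrm{dom}\,\partial f$ is dense in $\mathrm{dom}\,f$. Combine these inequalities with the coefficients that represent $(1,x,v,\beta)$ in $C$. The coefficients of the answers (O1) sum to one, and that of $e_d$ is nonnegative. By convexity, $f(x')\ge f(x)+\langle v,x'\rangle-\beta$, as required.

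(iii) Let $\bar u$ be the center of the ball in Definition 1, or $\bar u=0$ if no answer (O2) occurs. Put $P=\omega\rho$ and $s^\circ=(3P^2,0,-\bar u,1)$. A generator $a$ of type (O1) satisfies

$$\langle s^\circ,a\rangle=3P^2+\langle u-\bar u,g\rangle\ge P^2,\qquad\|a\|\le\tfrac32P^2.$$

A generator of type (O2) satisfies $\langle s^\circ,a\rangle=\langle g,\xi-\bar u\rangle\ge1/\omega$ and $\|a\|\le\rho$. Also $\langle s^\circ,e_d\rangle=1$. Thus $C^*$ contains the ball of radius $1/(2P)$ about $s^\circ$. This ball lies within distance $6P^2$ of the origin, and comparing volumes proves the claim. ∎

**Definition 3 (Barrier)** *Let $\psi(r)=r-2\sqrt{1+r}$ and $J=\int_{\Re^d}e^{-\|s\|}ds$. For a model $C$ and $S\in\Re^d$, put*

$$\Psi_C(S)=\log\left(\frac1{4^dJ}\int_{C^*}e^{-\varphi_S(s)}ds\right),\qquad\varphi_S(s)=\langle s,S\rangle+\psi(\|s\|).\tag{7}$$

*When $\Psi_C(S)<\infty$, let $\mu_C(S)$ be the mean of the probability density proportional to $e^{-\varphi_S}$ on $C^*$.*

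Without the term $\psi$, this is the universal barrier of $C$ up to a constant; see [11]. The function $\psi$ is convex with $0\le\psi'<1$. Hence $\varphi_S$ is convex and Lipschitz with constant $1+\|S\|$. The linear part of $\psi$ enlarges the zone of the barrier to a neighborhood of $C$, and the square root keeps the mean under control.

**Lemma 2** *Let $C$ be a model and $S\in\Re^d$. Put $D=\mathrm{dist}(S,C)$ and*

$$\Lambda=\Lambda_C(S)=d\log\bigl(4(1+\|S\|)\bigr)-\log\Omega(C).$$

*(i) $\Psi_C$ is lower semicontinuous and nonincreasing in the direction $e_d$, and $\Psi_C(0)\le0$.*

*(ii) $\Psi_C(S)$ is finite if and only if $D<1$. In that case $\nabla\Psi_C(S)=-\mu_C(S)$ and*

$$\frac1{1-D}\le\Psi_C(S)+\Lambda.$$

*(iii) If $\Psi_C(S)\le0$, then $\mu=\mu_C(S)$ satisfies*

$$\|\mu\|\le3\Lambda^2,\qquad\mu_3\ge\frac1{2\omega^2(1+\|S\|)}.$$

**Proof** (i) The first two properties follow from Fatou's lemma and from $s_3\ge0$ on $C^*$. Since $\psi(r)\ge(r-5)/2$ and $d\ge4$, the integral in (7) at $S=0$ is at most $e^{5/2}2^dJ\le4^dJ$.

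(ii) Put $L=1+\|S\|$. For $s'\in C^*$ we have $s'+C^*\subseteq C^*$, so

$$\int_{C^*}e^{-\varphi_S(s)}ds\ge e^{-\varphi_S(s')}\int_{C^*}e^{-L\|s\|}ds=e^{-\varphi_S(s')}\,\Omega(C)JL^{-d}.$$

Thus $-\varphi_S(s')\le\Psi_C(S)+\Lambda$. If $D=0$, take $s'=0$, where $-\varphi_S(0)=2$. If $D>0$, take $s'$ of length $r$ giving equality in (6). Then

$$-\varphi_S(s')\ge2\sqrt r-(1-D)r.$$

The supremum over $r$ is $1/(1-D)$ if $D<1$, and $+\infty$ otherwise.

Conversely, (6) gives $\varphi_S(s)\ge(1-D)\|s\|-2\sqrt{1+\|s\|}$ on $C^*$. For $D<1$ the integrand therefore decays exponentially, locally uniformly in $S$. The integral is finite and may be differentiated under the integral sign.

(iii) Let $E$ denote expectation under the density of Definition 3. Since $C^*$ is a cone,

$$\int_{C^*}e^{-\varphi_S(\theta s)}ds=\theta^{-d}\int_{C^*}e^{-\varphi_S(s)}ds\qquad(\theta>0).$$

Differentiation at $\theta=1$ yields $E[\langle s,S\rangle+\|s\|\psi'(\|s\|)]=d$. Put $M=E\|s\|$. From (6), $r\psi'(r)\ge r-\sqrt r$ and Jensen's inequality, we get $(1-D)M\le d+\sqrt M$. By (ii),

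$$M\le\Lambda d+\Lambda\sqrt M\le\Lambda d+\tfrac12\Lambda^2+\tfrac12M.$$

As $\Lambda\ge d$, it follows that $\|\mu\|\le M\le3\Lambda^2$.

The vector $s^0=\ell^\sharp(u^0,g^0)$ lies in $C^*$, has last coordinate one, and has norm at most $2\omega^2$. For $\theta>0$, the event $\{s_3\ge\theta\}$ contains $\theta s^0+C^*$. By the Lipschitz property of $\varphi_S$, its probability is at least $\exp(-2\omega^2L\theta)$. Integration over $\theta$ gives the bound on $\mu_3$. ∎

**Lemma 3** *Let $\kappa=-\log(1-1/e)>0.45$. Suppose that $\Psi_C(S)<\infty$, and that $C^+$ is obtained by adding to $C$ a generator $a$ with $\langle\mu_C(S),a\rangle\le0$. Then $\Psi_{C^+}(S)\le\Psi_C(S)-\kappa$.*

**Proof** Grünbaum's inequality states that a closed halfspace containing the mean of a log-concave density has probability at least $1/e$ [15, Lemma 5.12]. Apply it to $\{s\mid\langle s,a\rangle\le0\}$, noting that $a\ne0$. Up to a null set, this is the part removed from $C^*$. ∎

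## 3 Algorithm

We first describe the procedure that takes the place of the subproblem solver for one operator $T$. It receives requests $(z,c)\in\Re^n\times(0,\infty)$ one at a time and keeps its state $(C,S,q)$ between them.

**Procedure — Lazy Resolvent (LR)**

**Step 0:** Choose $\delta>0$. Let $C$ be the ray generated by $e_d$, and let $S:=0$ and $q:=0$.

**Step 1:** Receive a request $(z,c)$ and define $h(x)=(c/\delta)\,\ell\bigl(x,(z-x)/c\bigr)$.

**Step 2:** Find an optimal solution $(\tau,x)$ of

$$\max\ \tau\quad\text{s.t.}\quad0\le\tau\le1,\quad x\in\Re^n,\quad\Psi_C(S+\tau h(x))\le-\kappa q,\tag{8}$$

and put $S'=S+\tau h(x)$.

**Step 3:** If $\tau=1$, answer the request with $(x,v)$, where $v=(z-x)/c$. Let $S:=S'$ and go to Step 1.

**Step 4:** If $\tau<1$, compute $\mu=\mu_C(S')$ and call the oracle at

$$(\xi,\zeta)=(-\mu_2/\mu_3,\,-\mu_1/\mu_3).\tag{9}$$

Add the generator of its answer to $C$, let $q:=q+1$, and go to Step 2.

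Problem (8) involves only stored data, and $T$ is accessed only in Step 4. The answer in Step 3 satisfies the equation in (1), but it need not lie in $\mathrm{Graph}(T)$.

Multiplying $T_1,\dots,T_N$, $A$ and $b$ by a common positive factor does not change the solutions of (P). Given an upper bound on $\|A\|$, we may therefore arrange that $\|A\|\le1$ and use unit steps. We call the resulting algorithm the *lazy predictor corrector proximal multiplier method* (LPCPMM).

**Algorithm — LPCPMM**

**Step 0:** Choose $(x^0,y^0)$ and $\delta\in(0,1)$. Start one copy of LR with tolerance $\delta$ for each $T_i$. Let $k:=0$.

**Step 1:** Compute $p^{k+1}=y^k+Ax^k-b$.

**Step 2:** For each $i$, send the request $(x_i^k-A_i^Tp^{k+1},1)$ to the $i$th copy, and let $(x_i^{k+1},v_i^{k+1})$ be its answer.

**Step 3:** Compute $y^{k+1}=y^k+Ax^{k+1}-b$. Let $k:=k+1$ and go to Step 1.

The output after $k\ge1$ iterations is formed without further oracle calls. Block $i$ projects $\sum_{j=1}^k\ell(x_i^j,v_i^j)$ onto its current model and divides the result by its first coordinate, which is positive by Theorem 1 below. Denote the vector so obtained by $(1,\hat x_i,\hat v_i,\hat\beta_i)$, and put

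$$\epsilon_i=\hat\beta_i-\langle\hat x_i,\hat v_i\rangle,\qquad\bar p=\frac1k\sum_{j=1}^kp^j.\tag{10}$$

The approximate solution is $(\hat x,\bar p)$. Its accuracy is certified by $\hat v$ and the numbers $\epsilon_i$.

## 4 Convergence Analysis

The results on the LPCPMM use the following assumptions.

**(A1)** Problem (P) has a solution $w^*=(x^*,y^*)$.

**(A2)** Each $T_i$ is maximal monotone and is given by an oracle of size $\omega_i$.

**(A3)** $\|A\|\le1$.

We begin with one copy of LR, applied to a maximal monotone operator $T$ on $\Re^n$ with an oracle of size $\omega$. Let $(z^j,c_j)$ be the $j$th request and $(x^j,v^j)$ its answer. Put

$$Z_k=\sum_{j=1}^k(1+c_j^2+\|z^j\|^2),\qquad H_k=10\,d\,\omega^2(1+Z_k/\delta).$$

**Lemma 4** *During request $k$, every feasible point $(\tau,x)$ of (8) satisfies*

$$\tau\|x\|^2\le8\omega^2(Z_k+\delta),\qquad1+\|S+\tau h(x)\|\le H_k/d.$$

**Proof** In this proof only, write $x^k=x$, $v^k=(z^k-x)/c_k$ and $\tau_k=\tau$, and put $\tau_j=1$ for $j<k$. Then $S'=S+\tau h(x)$ satisfies $\delta S'=\sum_j\tau_jc_j\ell(x^j,v^j)$. By Lemma 2(ii), $\mathrm{dist}(S',C)<1$. Using (6) with $s=\ell^\sharp(u^0,g^0)$, we obtain

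$$\sum_j\tau_jc_j\langle x^j-u^0,v^j-g^0\rangle\ge-2\omega^2\delta.$$

Since $x^j+c_jv^j=z^j$,

$$2c_j\langle x^j-u^0,v^j-g^0\rangle=\|z^j-u^0-c_jg^0\|^2-\|x^j-u^0\|^2-c_j^2\|v^j-g^0\|^2.$$

Consequently

$$\sum_j\tau_j\bigl(\|x^j-u^0\|^2+c_j^2\|v^j-g^0\|^2\bigr)\le3\omega^2Z_k+4\omega^2\delta,$$

and hence

$$\sum_j\tau_j\bigl(\|x^j\|^2+\|c_jv^j\|^2\bigr)\le8\omega^2(Z_k+\delta).$$

This proves the first claim. Moreover,

$$\|c\,\ell(x,v)\|\le(1+\|x\|)(c+\|cv\|)\le1+c^2+\|x\|^2+\|cv\|^2.$$

Thus $\delta\|S'\|\le9\omega^2(Z_k+\delta)$, which gives the second claim. ∎

The next proposition is the central step. Whenever the procedure cannot complete a request, every possible oracle answer lowers the barrier by a fixed amount.

**Proposition 1** *Each time Step 2 of LR is reached, problem (8) has an optimal solution. Step 4 is well defined, and after it has been carried out, $\Psi_C(S')\le-\kappa q$ holds for the updated $C$ and $q$.*

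**Proof** Suppose that (8) is feasible. If the supremum of $\tau$ is zero, it is attained. Otherwise, Lemma 4 shows that the tail of a maximizing sequence is bounded, and lower semicontinuity gives an optimal solution.

Let $(\tau,x)$ be optimal with $\tau<1$. By Lemma 2(iii), $\mu=\mu_C(S')$ has $\mu_3>0$, so (9) is defined. With $\chi=\mu_0/\mu_3-\langle\xi,\zeta\rangle$, we have the identity

$$\langle\mu,\ell(u,g)\rangle=\mu_3\bigl(\chi+\langle u-\xi,g-\zeta\rangle\bigr)\qquad\text{for all }u,g\in\Re^n.\tag{11}$$

We claim that $\chi\le0$. Otherwise $\langle\mu,h(\xi)\rangle=c\mu_3\chi/\delta>0$. Since $\nabla\Psi_C(S')=-\mu$, there is then $t\in(0,1-\tau]$ with $\Psi_C(S'+th(\xi))<\Psi_C(S')$. The first three components of

$$h(x)=\delta^{-1}\bigl(c,\ cx,\ z-x,\ \langle x,z-x\rangle\bigr)$$

are affine in $x$, and the last is concave. For $x'=(\tau x+t\xi)/(\tau+t)$, it follows that

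$$(\tau+t)h(x')=\tau h(x)+th(\xi)+\alpha e_d\qquad\text{with }\alpha\ge0.$$

By Lemma 2(i), $(\tau+t,x')$ is feasible for (8). This contradicts optimality and proves the claim.

For an answer (O1), the claim and (11) give $\langle\mu,\ell(u,g)\rangle\le0$. For an answer (O2), the inner product of $\mu$ with the generator is $\langle\mu_2,g\rangle+\mu_3\langle\xi,g\rangle=0$. In both cases Lemma 3 yields the asserted inequality.

Feasibility now follows by induction. After Step 4, the previous pair $(\tau,x)$ is still feasible. At the start of a request, $\tau=0$ is feasible, by Lemma 2(i) for the first request and by Step 3 for later ones. ∎

**Theorem 1** *Let $T$ be a maximal monotone operator on $\Re^n$ with an oracle of size $\omega$, and let $\delta>0$. Let the requests $(z^k,c_k)$ be arbitrary; they may depend on earlier answers. Then LR answers each request after finitely many steps, with $x^k+c_kv^k=z^k$. For every $k$, the model $C_k$ and the total number $q_k$ of oracle calls after $k$ requests satisfy*

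$$\mathrm{dist}\Bigl(\sum_{j=1}^kc_j\,\ell(x^j,v^j),\ C_k\Bigr)<\delta,\tag{12}$$

$$q_k\le80(n+1)\log\bigl(20(n+1)\,\omega^2(1+Z_k/\delta)\bigr).\tag{13}$$

**Proof** Suppose that the first $k-1$ requests have been answered, and put $H=H_k\ge40\omega^2$. By Lemma 4, all points $S'$ computed during the first $k$ requests satisfy $1+\|S'\|\le H/d$.

We show by induction on the calls that every query made during these requests satisfies $1+\|(\xi,\zeta)\|\le H^5$. If this holds for the queries made so far, Lemma 1(iii) gives

$$\Lambda_C(S')\le d\log\bigl(48\omega^3H^{16}/d\bigr)\le18\,d\log H.\tag{14}$$

By Lemma 2(iii), $\omega^2\le H/(10d)$ and $\log^2H\le H$, the next query satisfies

$$\|(\xi,\zeta)\|\le\frac{\|\mu\|}{\mu_3}\le6(18\,d\log H)^2\cdot\frac H{10d}\cdot\frac Hd\le195H^3\le H^5-1.$$

This completes the induction, so (14) holds throughout.

After the $q$th call, Proposition 1 and Lemma 2(ii) give $0<-\kappa q+\Lambda_C(S')$. Hence

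$$q\le(18/\kappa)\,d\log H\le40\,d\log H.$$

Request $k$ is therefore answered after finitely many steps, and (13) holds. At that moment $\delta S=\sum_{j\le k}c_j\ell(x^j,v^j)$ and $\Psi_{C_k}(S)$ is finite. Lemma 2(ii) gives (12). ∎

By (5), (6) and Lemma 1(i), inequality (12) implies

$$\sum_{j=1}^kc_j\langle x^j-u,v^j-g\rangle\ge-\delta\bigl(1+\tfrac12\|(u,g)\|^2\bigr)\qquad\text{for all }(u,g)\in\mathrm{Graph}(T).\tag{15}$$

For exact solutions of (1), each term on the left is nonnegative. Here the accumulated deficit is bounded independently of $k$.

We now turn to the LPCPMM. Write $w^j=(x^j,y^j)$. For fixed $k$, let $\bar x,\bar y,\bar v,\bar p,\bar\beta$ be the averages of $x^j,y^j,v^j,p^j,\langle x^j,v^j\rangle$ over $j=1,\dots,k$. The first part of the next proof is the usual extragradient calculation; compare [16].

**Proposition 2** *Under (A2) and (A3), for every $k\ge1$ and every $w=(x,y)$,*

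$$2k\bigl\{\bar\beta-\langle\bar v,x\rangle-\langle\bar p,Ax-b\rangle+\langle y,A\bar x-b\rangle\bigr\}\le\|w^0-w\|^2-\|w^k-w\|^2.\tag{16}$$

*Moreover, every solution $w^*$ of (P) satisfies*

$$\|w^k-w^*\|^2\le\|w^0-w^*\|^2+\delta(2N+\|w^*\|^2).\tag{17}$$

**Proof** Put $\tilde w^j=(x^j,p^j)$. The algorithm gives

$$w^{j-1}-w^j=(v^j+A^Tp^j,\ b-Ax^j),\qquad y^j-p^j=A(x^j-x^{j-1}).\tag{18}$$

By (A3), $\|w^j-\tilde w^j\|\le\|x^j-x^{j-1}\|\le\|w^{j-1}-\tilde w^j\|$. Therefore

$$\begin{aligned}2\langle w^{j-1}-w^j,\tilde w^j-w\rangle&=\|w^{j-1}-w\|^2-\|w^j-w\|^2+\|w^j-\tilde w^j\|^2-\|w^{j-1}-\tilde w^j\|^2\\&\le\|w^{j-1}-w\|^2-\|w^j-w\|^2.\end{aligned}\tag{19}$$

By (18), the inner product on the left equals

$$\langle v^j,x^j-x\rangle-\langle p^j,Ax-b\rangle+\langle y,Ax^j-b\rangle.$$

Summation gives (16). For $w=w^*$, this expression is $\langle x^j-x^*,v^j-v^*\rangle$, where $v^*=-A^Ty^*$. Since $v_i^*\in T_i(x_i^*)$ and $\|(x^*,v^*)\|\le\|w^*\|$, applying (15) in each block gives (17). ∎

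**Theorem 2** *Suppose that (A1)–(A3) hold. Let $R\ge\max\{1,\|w^*\|,\|w^0-w^*\|\}$ and $0<\delta\le1/(4N+260R^2)$. For every $k\ge1$, the output of the LPCPMM satisfies $\hat v_i\in T_i^{\epsilon_i}(\hat x_i)$ with $\epsilon_i\ge0$, and*

$$\|A\hat x-b\|\le\frac{4R}k,\qquad\|\hat v+A^T\bar p\|\le\frac{4R}k,\qquad\sum_{i=1}^N\epsilon_i\le\frac{34R^2}k.\tag{20}$$

*For every $i$, the number of calls to the oracle of $T_i$ in the first $k$ iterations is at most*

$$80(n_i+1)\log\bigl(20(n_i+1)\,\omega_i^2\,k/\delta^2\bigr).\tag{21}$$

*In the case of (CP), we also have $|f(\hat x)-f(x^*)|\le4R^2/k$.*

**Proof** By (17), $\|w^j-w^*\|\le2R$ for all $j$. Together with (18), this gives

$$\|w^j\|\le3R,\quad\|w^j-w^0\|\le3R,\quad\|w^j-w^{j-1}\|\le4R,\quad\|p^j\|\le7R,\quad\|v^j\|\le11R.$$

Every requested point has norm at most $10R$. In each block, therefore, $1+Z_k/\delta\le103kR^2/\delta\le k/\delta^2$, and (21) follows from (13).

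Summing (18), we obtain

$$\|A\bar x-b\|\le\frac{3R}k,\qquad\|\bar v+A^T\bar p\|\le\frac{3R}k,\qquad\|\bar y-\bar p\|\le\frac{3R}k.\tag{22}$$

In particular, $\|(\bar x,\bar p)-w^0\|\le6R$. Taking $w=(\bar x,\bar p)$ and then $w=(x^*,0)$ in (16) yields

$$\bar\beta-\langle\bar x,\bar v\rangle\le\frac{18R^2}k,\qquad\bar\beta-\langle\bar v,x^*\rangle\le\frac{2R^2}k.\tag{23}$$

Next we compare the averages with the output. Let $\sigma_i=\frac1k\sum_j\ell(x_i^j,v_i^j)$ and $\hat\sigma_i=(1,\hat x_i,\hat v_i,\hat\beta_i)$. By (12), the projection of $k\sigma_i$ onto the model is $k\sigma_i+\Delta$ with $\|\Delta\|<\delta$. Its first coordinate $k+\Delta_0$ is at least $k/2$, and $\|\sigma_i\|\ge1$. Hence

$$\|\hat\sigma_i-\sigma_i\|=\frac{\|\Delta-\Delta_0\sigma_i\|}{k+\Delta_0}\le\frac{4\delta}k\|\sigma_i\|.$$

By (5), $\sum_i\|\sigma_i\|\le N+65R^2$. With $\hat\beta=\sum_i\hat\beta_i$, the choice of $\delta$ gives

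$$\|\hat x-\bar x\|\le\frac1k,\qquad\|\hat v-\bar v\|\le\frac1k,\qquad|\hat\beta-\bar\beta|\le\frac1k.\tag{24}$$

Lemma 1(ii) gives $\epsilon_i\ge0$ and $\hat v_i\in T_i^{\epsilon_i}(\hat x_i)$. The first two bounds in (20) follow from (22) and (24). The third follows from

$$\sum_i\epsilon_i=\hat\beta-\langle\hat x,\hat v\rangle\le\bar\beta-\langle\bar x,\bar v\rangle+\frac{14R+2}k\le\frac{34R^2}k.$$

For (CP), Lemma 1(ii), (23) and (24) give

$$f(\hat x)-f(x^*)\le\hat\beta-\langle\hat v,x^*\rangle\le\frac{2R^2+R+1}k\le\frac{4R^2}k.$$

Finally, $-A^Ty^*\in\partial f(x^*)$ implies $f(\hat x)-f(x^*)\ge-\langle y^*,A\hat x-b\rangle\ge-4R^2/k$. ∎

With the largest admissible $\delta$, accuracy $\epsilon\le1/2$ thus takes $O(R^2/\epsilon)$ iterations and $O(n_i\log(n_i\omega_iNR/\epsilon))$ calls in block $i$, simultaneously for all $i$. Known lower bounds show that neither order can be improved, even when the other resource is free.

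- *Products.* There is an absolute constant $\gamma>0$ such that, in dimension at least $k/\gamma$, every deterministic method using $k$ products with $A$ and $A^T$ leaves a residual of at least $\gamma R/k$ on some system $Ax=b$ with $\|A\|\le1$ and a solution of norm at most $R$ [18]. This is the case $T_i=0$ of (P), and (20) matches the bound.

- *Calls.* For small $\epsilon$, minimizing a $1$-Lipschitz convex function over $[-1,1]^n$ to accuracy $\epsilon$ requires, in the worst case, at least a constant multiple of $n\log(1/\epsilon)$ subgradient evaluations [3, 19]. This applies to each block when $A=0$ and $b=0$. For such problems we may take $w^0=0$, $\omega_i=1$ and $R^2=\bar n$. Then (21) is $O(n_i\log(\bar n/\epsilon))$, which matches the bound when $\epsilon\le1/\bar n$.

Restarts give convergence of the iterates themselves, as in [6, 12], without knowledge of $R$.

**Theorem 3** *Suppose that (A1)–(A3) hold. Run the LPCPMM in stages $\nu=1,2,\dots$, where stage $\nu$ has $k_\nu=2^{2^\nu}$ iterations and uses new copies of LR with $\delta_\nu=1/k_\nu$. Start the first stage anywhere, and each later stage at the average $(\bar x,\bar y)$ of the preceding one. Then the whole sequence of iterates converges to a solution of (P). In the first $k$ iterations, block $i$ makes at most $640(n_i+1)\log k+O(\log\log k)$ oracle calls, where the implied constant depends on the problem and the initial point.*

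**Proof** Let $w_\nu$ be the starting point of stage $\nu$. By (17), every iterate $w$ of that stage satisfies, for every solution $w^*$,

$$\|w-w^*\|^2\le\|w_\nu-w^*\|^2+\delta_\nu(2N+\|w^*\|^2).\tag{25}$$

By convexity, the same holds for $w=w_{\nu+1}$. Since $\sum_\nu\delta_\nu<\infty$, all iterates are bounded. Hence a single $R$ serves for all stages, and Theorem 2 applies to all but finitely many of them.

Let $w^\infty=(x^\infty,y^\infty)$ be an accumulation point of $\{w_{\nu+1}\}$. By (22) and (24), the final outputs $(\hat x,\bar p)$ of the corresponding stages converge to $w^\infty$. Passing to the limit in (20) and in the definition of $T_i^{\epsilon_i}$ gives $Ax^\infty=b$ and

$$\langle x_i^\infty-u,\,-A_i^Ty^\infty-g\rangle\ge0\qquad\text{for all }(u,g)\in\mathrm{Graph}(T_i).$$

By maximality, $w^\infty$ solves (P). Repeated use of (25) now shows that every iterate $w$ from stage $\nu$ onward satisfies

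$$\|w-w^\infty\|^2\le\|w_\nu-w^\infty\|^2+(2N+\|w^\infty\|^2)\sum_{l\ge\nu}\delta_l.$$

The right side tends to zero along a subsequence of $\nu$. This proves convergence.

The requests are bounded. By (13), block $i$ therefore makes at most $80(n_i+1)\log(\Gamma_ik_\nu^2)$ calls in stage $\nu$, with $\Gamma_i\ge1$ independent of $\nu$. The first $\nu$ stages use at most

$$80(n_i+1)(4\log k_\nu+\nu\log\Gamma_i)$$

calls. If iteration $k$ belongs to stage $\nu\ge2$, then $k_\nu=k_{\nu-1}^2\le k^2$ and $\nu=O(\log\log k)$. The stated bound follows. ∎

Theorem 1 does not depend on the method that generates the requests. As a second application, we treat nonlinear coupling by Tseng's splitting [22].

**Proposition 3** *Suppose that (A2) holds, and let $T=T_1\times\dots\times T_N$. Let $F$ be monotone and $1$-Lipschitz on $\Re^{\bar n}$, and suppose that $T+F$ has a zero. Starting from any $r^0$, let $(x^k,v^k)$ be the blockwise answer of LR to the request $(r^{k-1}-F(r^{k-1}),1)$, and put $r^k=x^k-F(x^k)+F(r^{k-1})$. Then, for all $(x,v)\in\mathrm{Graph}(T)$,*

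$$2k\langle v+F(x),\bar x-x\rangle+\|r^k-x\|^2\le\|r^0-x\|^2+\delta\bigl(2N+\|(x,v)\|^2\bigr).$$

*For fixed data and $\delta$, block $i$ makes at most $80(n_i+1)\log k+O(1)$ oracle calls in $k$ iterations.*

**Proof** We have $r^{j-1}-r^j=v^j+F(x^j)$ and $\|r^j-x^j\|\le\|r^{j-1}-x^j\|$. As in (19),

$$2\langle v^j+F(x^j),x^j-x\rangle\le\|r^{j-1}-x\|^2-\|r^j-x\|^2.$$

By monotonicity of $F$, the inner product is at least $\langle v^j-v,x^j-x\rangle+\langle v+F(x),x^j-x\rangle$. Summing over $j$ and using (15) in each block gives the inequality. Applied at a zero of $T+F$, it shows that $\{r^k\}$ is bounded. The requests are then bounded, and (13) gives the number of calls. ∎

## 5 Conclusion

For a solvable separable monotone inclusion with oracles as in Definition 1, there is no trade-off between the number of coordination steps and the number of oracle calls. The LPCPMM has the optimal ergodic rate $O(1/k)$, while each block is called $O(n_i\log k)$ times over the whole run. The reason is Theorem 1, which concerns a single operator and an arbitrary stream of proximal subproblems.

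The result does not bound arithmetic cost. A copy of LR solves $k+q_k$ auxiliary problems (8) and computes $q_k$ means of log-concave densities, and we have assumed that this is done exactly. It remains to analyze an implementation by sampling, or to find a cheaper barrier with the same properties. It would also be useful to extend Theorem 1 to the Bregman subproblems of [12], so as to obtain iteration bounds in non-Euclidean norms.
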